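# A short analysis of the T-algebraic primal-dual interior-point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A new analysis is given of Chua's short-step, large-update, and predictor-corrector algorithms for optimization over a homogeneous cone of rank $r$. With suitable parameters and a strictly feasible start in a narrow neighborhood of the central path, they reduce the duality gap by a factor $\varepsilon$ in $O(\sqrt r\log\frac1\varepsilon)$, $O(r\log\frac1\varepsilon)$, and $O(\sqrt r\log\frac1\varepsilon)$ iterations, respectively. We prove these bounds for the original search direction and for all parameter values that the original theorems allow. The proof rests on one linear differential equation, satisfied by the scaling operator along a Newton step.

**Key words.** homogeneous cone, T-algebra, path-following method, iteration complexity

**AMS subject classifications.** 90C25, 90C51

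## 1. Introduction

Primal-dual interior-point methods have their most complete theory on symmetric cones [5]. Homogeneous cones form a much larger class, which Vinberg [10] described by nonassociative matrix algebras called T-algebras. Chua [1] used this description to carry a Cholesky-based search direction for semidefinite programming [4] over to all homogeneous cones. His main result [1, Theorems 3–5] bounds the number of iterations of three algorithms that use this direction.

Comparable bounds are known for general cones with a self-concordant barrier, through the work of Skajaa and Ye [8], as corrected in [7], and the short analysis of Papp and Varga [6]. Those methods solve a different Newton system, so their results do not apply to Chua's iterates. For his direction on general homogeneous cones, the only earlier proof we know is his own.

The difficulty is that the scaling used to measure centrality changes during a step. Chua controls the change through the triangular factor of the new dual iterate. He develops a calculus of quadratic representations on both cones, for which he shows that the algebra with reversed grading is again a T-algebra. He then proves a Lipschitz bound for the factor by a continuity argument, expands the new residual into seven terms, and studies the roots of a cubic.

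This paper dispenses with those steps. After normalization, the dual iterate moves along a segment $e+\lambda b$, and its scaling operator $G(\lambda)$ satisfies

$$G'=GM_c,\qquad c=b-\lambda M_c^{\mathsf T}b,\qquad G(0)=I,$$

where $M_c$ is linear in $c$ and $\|M_c\|\le\sqrt2\|c\|$. The middle equation bounds $c$ at once. One integration then gives a quadratic error bound, from which each complexity theorem follows in a few lines. No barrier function is used. We quote only the two classical results in Theorem 1, both of which [1] also quotes.

Several ingredients are not new. Lemma 1 and Propositions 1–3 appear in [1], partly following Vinberg, and we give condensed proofs based on the arguments there. The operators $M_c^{\mathsf T}$ are the multiplications of Vinberg's left-symmetric algebra [10]. Monteiro and Tsuchiya [3] estimated a Newton step in semidefinite programming by differentiating along it, with matrix square roots in place of triangular factors. Differentiation along a segment is also a standard tool for Cholesky perturbation bounds [9]. Our contribution is to apply this idea to the scaling operator itself, in Lemmas 2 and 3, where it removes the need to estimate the factor.

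Section 2 sets up the algebra and derives the differential equation. Section 3 estimates one Newton step. Section 4 treats the three algorithms.

## 2. Homogeneous cone programming

An open, pointed, convex cone $\mathcal K$ in a Euclidean space is *homogeneous* if its linear automorphisms act transitively on it. Let $\mathcal K^\sharp$ be the interior of $\{s:\langle x,s\rangle\ge0\text{ for all }x\in\mathcal K\}$, so that $\mathcal K^{\sharp\sharp}=\mathcal K$. Given a subspace $\mathcal L$ and vectors $\hat x,\hat s$, the primal and dual problems are

$$\inf\{\langle\hat s,x\rangle:x\in(\hat x+\mathcal L)\cap\operatorname{cl}\mathcal K\},\qquad
\inf\{\langle\hat x,s\rangle:s\in(\hat s+\mathcal L^\perp)\cap\operatorname{cl}\mathcal K^\sharp\}.$$

A feasible pair $(x,s)$ is *strictly feasible* if it lies in $\mathcal K\times\mathcal K^\sharp$. Its *duality gap* is $\langle x,s\rangle$. We write $A^{\mathsf T}$ for the adjoint of a linear map $A$ and $\|A\|$ for its operator norm.

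### 2.1. T-algebras

We state the axioms with the trace normalized as in [1].

**Definition 1.** Let $\mathfrak A=\bigoplus_{i,j=1}^r\mathfrak A_{ij}$ be a finite-dimensional real algebra with $\mathfrak A_{ij}\mathfrak A_{jk}\subseteq\mathfrak A_{ik}$ and $\mathfrak A_{ij}\mathfrak A_{kl}=0$ for $j\ne k$. Let $*$ be a linear involution with $(ab)^*=b^*a^*$ and $\mathfrak A_{ij}^*=\mathfrak A_{ji}$. Put $\mathfrak T=\bigoplus_{i\le j}\mathfrak A_{ij}$. Then $\mathfrak A$ is a *T-algebra of rank $r$* if the following hold.

- **(T1)** $\mathfrak A_{ii}=\mathbb Re_i$, and $e=\sum_i e_i$ is the unit of $\mathfrak A$. We write $a_{ii}=\rho_i(a)e_i$ and $\operatorname{tr}a=\sum_i\rho_i(a)$.
- **(T2)** $\operatorname{tr}(ab)=\operatorname{tr}(ba)$ and $\operatorname{tr}(a(bc))=\operatorname{tr}((ab)c)$.
- **(T3)** $\operatorname{tr}(a^*a)>0$ for $a\ne0$.
- **(T4)** $\mathfrak T$ is associative.
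- **(T5)** $t(uu^*)=(tu)u^*$ for $t,u\in\mathfrak T$.

For the inner product $\langle a,b\rangle=\operatorname{tr}(a^*b)$, the spaces $\mathfrak A_{ij}$ are orthogonal, $*$ is an isometry, and $\|e\|=\sqrt r$. By (T2),

$$\langle ab,c\rangle=\langle b,a^*c\rangle=\langle a,cb^*\rangle.\tag{2.1}$$

Together with (T5), this gives

$$\|tu\|^2=\langle t,t(uu^*)\rangle=\langle t^*t,uu^*\rangle\qquad(t,u\in\mathfrak T).\tag{2.2}$$

Put $a_H=a+a^*$, $\mathfrak H=\{a:a^*=a\}$, and $\mathfrak T_{++}=\{t\in\mathfrak T:\rho_i(t)>0\text{ for all }i\}$. By (T4) and the nilpotency of strictly triangular elements, $\mathfrak T_{++}$ is a group.

**Theorem 1** (Vinberg [10]; part (b) is Proposition 9 of Chapter I).

(a) *For every T-algebra, $\{uu^*:u\in\mathfrak T_{++}\}$ is a homogeneous cone, open in $\mathfrak H$. Every homogeneous cone is linearly isomorphic to such a cone.*

(b) *If a group of automorphisms is transitive on a homogeneous cone $\mathcal K$, then the group of adjoints is transitive on $\mathcal K^\sharp$.*

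From now on the Euclidean space is $\mathfrak H$, and $\mathcal K=\{uu^*:u\in\mathfrak T_{++}\}$.

**Lemma 1** (cf. [1, Theorem 2]). *$\|ab\|\le\|a\|\|b\|$ for all $a,b\in\mathfrak A$.*

*Proof.* It suffices to show $|\operatorname{tr}(abc)|\le\|a\|\|b\|\|c\|$. First let $a\in\mathfrak A_{ij}$, $b\in\mathfrak A_{jk}$, $c\in\mathfrak A_{ki}$. Cyclic shifts and the substitution $(a,b,c)\mapsto(c^*,b^*,a^*)$ preserve both sides and realize every permutation of $i,j,k$. So we may assume $i\le j\le k$. Since $a^*a=\|a\|^2e_j$ and $bb^*=\|b\|^2e_j$, (2.2) gives $\|ab\|=\|a\|\|b\|$, and the Cauchy–Schwarz inequality settles this case. In general,

$$|\operatorname{tr}(abc)|\le\sum_{i,j,k}\|a_{ij}\|\|b_{jk}\|\|c_{ki}\|\le\|a\|\|b\|\|c\|,$$

because the Frobenius norm of real matrices is submultiplicative. ∎

### 2.2. Triangular automorphisms

**Proposition 1** (cf. [1, Proposition 2]). *For $t\in\mathfrak T_{++}$, the linear map $Q_tz=t\,(tz)_H-(tt)z$ on $\mathfrak H$ satisfies $Q_t(uu^*)=(tu)(tu)^*$ for all $u\in\mathfrak T$.*

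*Proof.* Polarizing (T5) gives $t\,(wu^*)_H=(tu)w^*+(tw)u^*$. Take $w=tu$ and $z=uu^*$. Then $wu^*=tz$ and $(tw)u^*=(tt)z$ by (T4) and (T5). ∎

Since $\mathcal K$ spans $\mathfrak H$, it follows that $Q_t$ maps $\mathfrak H$ to itself and $Q_tQ_u=Q_{tu}$. Thus $\mathcal G=\{Q_t:t\in\mathfrak T_{++}\}$ is a transitive group of automorphisms of $\mathcal K$.

For $b\in\mathfrak H$, let $\underline b$ be the unique element of $\mathfrak T^*$ with $\underline b+\underline b^*=b$. Define

$$M_bz=(z\,\underline b)_H\qquad(z\in\mathfrak H).$$

The formula for $Q_t$ shows that the derivative of $t\mapsto Q_t$ at $e$ in the direction $p\in\mathfrak T$ is the map $z\mapsto(pz)_H$. This map is $M_c$ with $c=p_H$. Moreover,

$$M_be=M_b^{\mathsf T}e=b,\qquad\|M_b\|\le\sqrt2\,\|b\|.\tag{2.3}$$

Indeed, $M_be=b$ by definition, and $\langle M_bz,e\rangle=2\langle z,\underline b\rangle=\langle z,b\rangle$. The norm bound follows from Lemma 1 and $\|\underline b\|^2\le\frac12\|b\|^2$.

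### 2.3. The dual cone and its scalings

**Proposition 2** (cf. [1, Proposition 5]).

(a) *If $z\in\mathfrak H$ and $\|z\|<1$, then $e+z\in\mathcal K\cap\mathcal K^\sharp$.*

(b) *The map $t\mapsto Q_t^{\mathsf T}e=t^*t$ is a bijection from $\mathfrak T_{++}$ to $\mathcal K^\sharp$ with a smooth inverse.*

*Proof.* By Lemma 1, both $\langle e+z,uu^*\rangle$ and $\langle e+z,u^*u\rangle$ are at least $(1-\|z\|)\|u\|^2$. The first bound puts the open unit ball about $e$ inside $\mathcal K^\sharp$. By (2.2),

$$\langle Q_t^{\mathsf T}e,uu^*\rangle=\|tu\|^2=\langle t^*t,uu^*\rangle.$$

Hence $Q_t^{\mathsf T}e=t^*t$, and Theorem 1(b) gives $\mathcal K^\sharp=\{t^*t:t\in\mathfrak T_{++}\}$. The second bound now puts the ball inside $\mathcal K^{\sharp\sharp}=\mathcal K$.

Finally, $s=t^*t$ reads $s_{ij}=\rho_i(t)t_{ij}+\sum_{k<i}(t_{ki})^*t_{kj}$ for $i\le j$. These equations determine $t$ row by row, through square roots of positive numbers and divisions by them. ∎

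Each $s\in\mathcal K^\sharp$ therefore has a unique *scaling* $G_s\in\mathcal G$ with $G_s^{\mathsf T}e=s$, and $G_s$ is smooth in $s$. By uniqueness, $G_e=I$ and

$$G_{s'}=G_yG_s\qquad\text{whenever }s'=G_s^{\mathsf T}y,\ \ y\in\mathcal K^\sharp.\tag{2.4}$$

**Lemma 2.** *Let $s(\lambda)$ be a smooth curve in $\mathcal K^\sharp$, and let $G=G_{s(\lambda)}$. For each $\lambda$ there is $c\in\mathfrak H$ with*

$$G'=GM_c\qquad\text{and}\qquad M_c^{\mathsf T}s=s'.$$

*Proof.* Write $G=Q_{t(\lambda)}$, and put $p=t^{-1}t'$ and $c=p_H$. Since $t(\lambda+\xi)=t(\lambda)(e+\xi p+o(\xi))$ and $t\mapsto Q_t$ is a homomorphism, $G'=GM_c$. Differentiating $s=G^{\mathsf T}e$ gives $s'=M_c^{\mathsf T}G^{\mathsf T}e=M_c^{\mathsf T}s$. ∎

## 3. Primal-dual central paths

### 3.1. The Newton system

The central path consists of the strictly feasible pairs with $G_sx=\mu e$ for some $\mu>0$. Distance from it is measured by

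$$d(x,s;\mu)=\|\mu^{-1}G_sx-e\|.$$

Throughout this section, $(x,s)$ is strictly feasible, $d(x,s;\mu)\le\beta$ with $0<\beta<1/\sqrt2$, and $\sigma\in[0,1]$. For a direction $(\Delta x,\Delta s)$, put

$$v=\mu^{-1}G_sx,\qquad a=\mu^{-1}G_s\Delta x,\qquad b=G_s^{-\mathsf T}\Delta s,\qquad h=\sigma e-v.$$

Write $x_\alpha=x+\alpha\Delta x$, $s_\alpha=s+\alpha\Delta s$, and $\mu_\alpha=(1-\alpha+\alpha\sigma)\mu$. Then $s_\alpha=G_s^{\mathsf T}(e+\alpha b)$. Whenever $e+\alpha b\in\mathcal K^\sharp$, we have $s_\alpha\in\mathcal K^\sharp$ and, by (2.4),

$$G_{s_\alpha}x_\alpha=\mu\,\psi(\alpha),\qquad\text{where }\ \psi(\alpha)=G_{e+\alpha b}(v+\alpha a).\tag{3.1}$$

Lemma 2 and (2.3) give $\psi'(0)=a+M_bv$. The Newton system for the target $G_sx=\sigma\mu e$ is therefore

$$\Delta x\in\mathcal L,\qquad\Delta s\in\mathcal L^\perp,\qquad a+M_bv=h.\tag{3.2}$$

*Remark 1.* In the notation of [1], $\underline b=\langle\langle b\rangle\rangle$, $G_s=\mathcal Q_{\mathbf l_s^*}$, and $G_s^{-\mathsf T}=\mathcal Q_{\mathbf l_s^{-1}}$, the last by (2.1). So $d$ is Chua's proximity measure, and (3.2) is his system (3.2) divided by $\mu$.

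### 3.2. Estimating a step

Put

$$\eta=\frac{\beta+(1-\sigma)\sqrt r}{1-\sqrt2\beta}.\tag{3.3}$$

**Proposition 3** (cf. [1, Proposition 10]). *System (3.2) has a unique solution, and $\|a\|,\|b\|,\|h\|\le\eta$.*

*Proof.* For any solution, $\langle a,b\rangle=0$ and $a+b=h-M_b(v-e)$. Hence

$$\max\{\|a\|,\|b\|\}\le\|a+b\|\le\|h\|+\sqrt2\beta\|b\|,$$

so $\max\{\|a\|,\|b\|\}\le\|h\|/(1-\sqrt2\beta)$. This holds for every right-hand side, including $0$, so the square system (3.2) is nonsingular. Finally, $\|h\|\le\beta+(1-\sigma)\sqrt r$. ∎

The next lemma is the main estimate.

**Lemma 3.** *If $\alpha\in[0,1]$ and $\alpha\eta\le1/6$, then $s_\alpha\in\mathcal K^\sharp$ and*

$$\|G_{s_\alpha}x_\alpha-\mu_\alpha e\|\le\mu\big((1-\alpha)\beta+6\alpha^2\eta^2\big).$$

*Proof.* Let $0\le\lambda\le\alpha$. By Proposition 2(a), $e+\lambda b\in\mathcal K^\sharp$. For $G=G_{e+\lambda b}$, Lemma 2 and (2.3) give

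$$G'=GM_c,\qquad c=b-\lambda M_c^{\mathsf T}b.$$

Since $\sqrt2\lambda\eta\le\frac14$, the second equation gives $\|c\|\le\eta+\frac14\|c\|$, that is, $\|c\|\le\frac43\eta$. Hence

$$\|M_c\|\le2\eta,\qquad\|c-b\|\le2\lambda\eta^2.$$

The first equation, with $G(0)=I$ and Gronwall's inequality, then gives

$$\|G\|\le\exp(2\lambda\eta)\le\exp(\tfrac13)<\tfrac32,\qquad\|G-I\|\le3\lambda\eta.$$

Now $\psi'(\lambda)=G\big(a+M_c(v+\lambda a)\big)$, and $a+M_bv=h$. Therefore

$$\psi'(\lambda)-h=(G-I)h+G\big(M_{c-b}\,v+\lambda M_ca\big).$$

For every $y\in\mathfrak H$ we have $\|M_yv\|=\|y+M_y(v-e)\|\le2\|y\|$. It follows that

$$\|\psi'(\lambda)-h\|\le3\lambda\eta^2+\tfrac32\big(4\lambda\eta^2+2\lambda\eta^2\big)=12\lambda\eta^2.$$

Integration yields $\|\psi(\alpha)-v-\alpha h\|\le6\alpha^2\eta^2$. Since $v+\alpha h=(\mu_\alpha/\mu)e+(1-\alpha)(v-e)$, the lemma follows from (3.1). ∎

Given $\tilde\beta\in(0,1/\sqrt2)$, call a step $\alpha\in[0,1]$ *admissible* if $\mu_\alpha>0$, the pair $(x_\alpha,s_\alpha)$ is strictly feasible, and $d(x_\alpha,s_\alpha;\mu_\alpha)\le\tilde\beta$.

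**Corollary 1.** *A step $\alpha\in[0,1]$ is admissible if*

$$\alpha\eta\le\tfrac16\qquad\text{and}\qquad(1-\alpha)\beta+6\alpha^2\eta^2\le(1-\alpha+\alpha\sigma)\tilde\beta.\tag{3.4}$$

*When $\tilde\beta=\beta$, it suffices that $6\alpha\eta^2\le\sigma\beta$.*

*Proof.* The left side of the second inequality is positive, so $\mu_\alpha>0$. Lemma 3 gives $s_\alpha\in\mathcal K^\sharp$ and $\|\mu_\alpha^{-1}G_{s_\alpha}x_\alpha-e\|\le\tilde\beta<1$. By Proposition 2(a), $G_{s_\alpha}x_\alpha\in\mathcal K$, so $x_\alpha\in\mathcal K$.

When $\tilde\beta=\beta$, the condition $6\alpha\eta^2\le\sigma\beta$ gives the second inequality in (3.4) directly. It gives the first because $\sigma\beta\le\eta$. ∎

*Remark 2.* Chua's intermediate estimate [1, Lemma 2] covers the longer range $\alpha\eta\le1/2$, with the larger error term $(7+6\beta)\alpha^2\eta^2+3\alpha^3\eta^3$. None of the three complexity theorems needs the longer range.

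## 4. Primal-dual path-following algorithms

The following scheme is Algorithm 1 of [1].

**Algorithm 1.** The input is a strictly feasible pair $(x_{in},s_{in})$, a number $\mu_{in}>0$ with $d(x_{in},s_{in};\mu_{in})\le\beta<1/\sqrt2$, and an accuracy $\varepsilon\in(0,1)$. Start from $(x,s,\mu)=(x_{in},s_{in},\mu_{in})$, and repeat these steps while $\langle x,s\rangle>\varepsilon\langle x_{in},s_{in}\rangle$.

1. Choose $\sigma\in[0,1]$ and $\tilde\beta\in(0,1/\sqrt2)$, and solve (3.2).
2. Choose an admissible step $\alpha$.
3. Replace $(x,s,\mu)$ by $(x_\alpha,s_\alpha,\mu_\alpha)$.

At every iterate, $|\langle x,s\rangle-r\mu|=\mu|\langle v-e,e\rangle|\le r\mu/\sqrt2$. Since $(1+1/\sqrt2)/(1-1/\sqrt2)<6$, the algorithm has stopped by the time $\mu\le\varepsilon\mu_{in}/6$. So if each iteration multiplies $\mu$ by at most $1-\theta$, the number of iterations is at most

$$\big\lceil\theta^{-1}\log(6/\varepsilon)\big\rceil.\tag{4.1}$$

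The factor $6$ can be dropped if $r\mu_{in}=\langle x_{in},s_{in}\rangle$, the normalization used in [1, section 3.3]. Indeed, (2.3) and (3.2) give

$$\langle x_\alpha,s_\alpha\rangle=\mu\langle v+\alpha h,e\rangle=(1-\alpha)\langle x,s\rangle+\alpha\sigma r\mu,$$

so the equality $\langle x,s\rangle=r\mu$ persists.

The asymptotic bounds below refer to $\varepsilon\le1/2$. Their constants depend only on the fixed parameters $\beta$, $\delta$, and $\sigma$.

### 4.1. Short-step algorithm

**Theorem 2.** *Let $\beta\in(0,1/\sqrt2)$ and $\delta\in(0,1)$ satisfy*

$$\frac{6(\beta+\delta)^2}{(1-\sqrt2\beta)^2}\le\Big(1-\frac{\delta}{\sqrt r}\Big)\beta.\tag{4.2}$$

*With $\sigma=1-\delta/\sqrt r$ and $\tilde\beta=\beta$, the step $\alpha=1$ is admissible in every iteration of Algorithm 1. With these steps the algorithm stops after $O(\sqrt r\log\frac1\varepsilon)$ iterations.*

*Proof.* Here $\eta=(\beta+\delta)/(1-\sqrt2\beta)$, so (4.2) says $6\eta^2\le\sigma\beta$. Apply Corollary 1, and then (4.1) with $\theta=\delta/\sqrt r$. ∎

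Theorem 3 of [1] assumes $(7+6\beta)\eta^2+3\eta^3<\sigma\beta$, which implies (4.2). The choice $\beta=\delta=1/30$ satisfies (4.2) for every $r$.

### 4.2. Large-update algorithm

**Theorem 3.** *Fix $\beta\in(0,1/\sqrt2)$ and $\sigma\in(0,1)$, and take $\tilde\beta=\beta$. The step*

$$\alpha_0=\frac{\sigma\beta(1-\sqrt2\beta)^2}{24r}$$

*is admissible in every iteration of Algorithm 1. With any admissible steps $\alpha\ge\alpha_0$, the algorithm stops after $O(r\log\frac1\varepsilon)$ iterations.*

*Proof.* Since $\eta\le2\sqrt r/(1-\sqrt2\beta)$, we have $6\alpha_0\eta^2\le\sigma\beta$. Apply Corollary 1, and then (4.1) with $\theta=(1-\sigma)\alpha_0$. ∎

This contains Theorem 4 of [1], which is stated for $\beta<1/(2\sqrt2)$.

### 4.3. Predictor-corrector algorithm

The alternation of steps in the next theorem goes back to Mizuno, Todd, and Ye [2].

**Theorem 4.** *Let $\beta\in(0,1/(2\sqrt2))$ satisfy*

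$$\frac{24\beta^2}{(1-2\sqrt2\beta)^2}\le\beta.\tag{4.3}$$

*In Algorithm 1, alternate predictor iterations $(\sigma,\tilde\beta)=(0,2\beta)$ with corrector iterations $(\sigma,\tilde\beta)=(1,\beta)$, starting with a predictor. Then $\alpha_0=\frac16\sqrt{\beta/r}$ is admissible in every predictor, and $\alpha=1$ is admissible in every corrector. With admissible predictor steps $\alpha\ge\alpha_0$ and full corrector steps, the algorithm stops after $O(\sqrt r\log\frac1\varepsilon)$ iterations.*

*Proof.* By (4.3), $\beta\le1/24$. A predictor starts with $d\le\beta$, so $\eta=(\beta+\sqrt r)/(1-\sqrt2\beta)\le2\sqrt r$. Hence

$$\alpha_0\eta\le\tfrac13\sqrt\beta\le\tfrac16,\qquad6\alpha_0^2\eta^2\le\tfrac23\beta\le(1-\alpha_0)\beta.$$

This is (3.4) for $\sigma=0$ and $\tilde\beta=2\beta$.

A corrector starts with $d\le2\beta$, so we apply section 3 with $2\beta$ in place of $\beta$. Now $\eta=2\beta/(1-2\sqrt2\beta)$, and (4.3) gives $6\eta^2\le\beta\le\eta$. Thus $\eta\le1/6$, and (3.4) holds for $\alpha=\sigma=1$ and $\tilde\beta=\beta$.

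Each pair of iterations multiplies $\mu$ by at most $1-\alpha_0$, so (4.1) bounds the number of pairs. ∎

Theorem 5 of [1] assumes $(7+12\beta)\eta^2+3\eta^3\le\beta$ for the corrector's value of $\eta$, which implies (4.3). The choice $\beta=1/30$ satisfies (4.3).

## 5. Conclusion

All three complexity theorems of [1] follow from Lemma 3, under hypotheses implied by the original ones. The proof of that lemma makes no computation in the T-algebra. It uses the algebra only through the unit ball about $e$, the relations (2.3) and (2.4), and the differential equation of Lemma 2.

Because the algorithms are unchanged, the two limitations noted in [1] remain: the direction is not primal-dual symmetric, and the analysis is confined to a narrow neighborhood of the central path.
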